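# A Short Proof of the Sufficient Descent Condition and Global Convergence of the MMSIS Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Malik, Mamat, Abas, Sulaiman and Sukono introduced the MMSIS conjugate gradient method. Their main result is its sufficient descent and global convergence, under the exact line search and under the strong Wolfe line search with $\sigma\in(0,\frac18)$, for functions with a bounded level set and a Lipschitz gradient. This article gives a short, self-contained proof. One induction yields sufficient descent. The triangle inequality shows that one of any two consecutive directions lies in a fixed ball, and $\liminf\|\mathbf g_k\|=0$ follows by taking a limit in the line search conditions. The Zoutendijk condition and Lipschitz continuity are not used. The proof covers the exact line search and the strong Wolfe line search with $\sigma\in(0,\frac14]$, for every continuously differentiable function with a bounded initial level set.**

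***Index Terms*—Conjugate gradient method, MMSIS coefficient, sufficient descent condition, global convergence, line search, compactness.**

## I. Introduction

Conjugate gradient methods store only a few vectors, which makes them a common choice for large problems such as image restoration and signal recovery. They address the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x), \tag{1}$$

where, throughout this article, $f$ is continuously differentiable with gradient $\mathbf g$. Starting from $\mathbf x_0$ and writing $\mathbf g_k=\mathbf g(\mathbf x_k)$, they compute

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k, \tag{2}$$

$$\mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}\quad(k\ge1). \tag{3}$$

Two rules for the step length $\alpha_k>0$ are considered here. The exact line search requires

$$f(\mathbf x_{k+1})\le f(\mathbf x_k+\alpha\mathbf d_k)\quad\text{for all }\alpha\ge0. \tag{4}$$

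The strong Wolfe line search, with parameters $0<\delta<\sigma<1$, requires

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k, \tag{5}$$

$$|\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\,\mathbf g_k^T\mathbf d_k. \tag{6}$$

The MMSIS coefficient of Malik et al. [1] descends from the NPRP coefficient of Zhang [2] and the RMIL coefficient of Rivaie et al. [3]. With $\|\cdot\|$ the Euclidean norm, these are

$$\beta_k^{NPRP}=\frac{\|\mathbf g_k\|^2-\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}|\mathbf g_k^T\mathbf g_{k-1}|}{\|\mathbf g_{k-1}\|^2},\qquad \beta_k^{RMIL}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf d_{k-1}\|^2}.$$

Dai [4] corrected the analysis of RMIL by passing to a truncated coefficient, RMIL+, which satisfies

$$|\beta_k|\le\frac{\|\mathbf g_k\|^2}{\|\mathbf d_{k-1}\|^2}\quad\text{for all }k\ge1. \tag{7}$$

Yousif [5] treated RMIL+ under the strong Wolfe line search. The estimate $\|\mathbf g_k\|<2\|\mathbf d_k\|$ and the threshold $\frac14$ for $\sigma$ come from that work. Yousif et al. [6] developed it into a general convergence criterion based on a bound of the type (7). These are the analyses closest to ours. Like [1], they assume a Lipschitz gradient and conclude through the Zoutendijk condition [7].

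Two properties are at stake. The sufficient descent condition asks for a constant $c>0$ with

$$\mathbf g_k^T\mathbf d_k\le-c\|\mathbf g_k\|^2\quad\text{for all }k\ge0, \tag{8}$$

and global convergence means

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0. \tag{9}$$

The main result of [1], stated there as Theorems 1–5, is that MMSIS satisfies (8) and (9) under the exact line search and under the strong Wolfe line search with $0<\sigma<\frac18$. For (9), the initial level set is assumed bounded and the gradient is assumed Lipschitz near it.

The strong Wolfe proof in [1] has four parts: an induction for $\|\mathbf g_k\|/\|\mathbf d_k\|$, a second induction for (8), an estimate of the series $\sum\|\mathbf g_k\|^4/\|\mathbf d_k\|^2$ obtained by squaring (3), and Zoutendijk's theorem. We merge the first two parts and remove the last two. The observation that permits this is that, under (7), *two consecutive directions cannot both be long*. The pairs $(\mathbf x_k,\mathbf d_k)$ therefore have a convergent subsequence, along which one can pass to the limit in (4) or in (5)–(6).

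We have not found this route in earlier work on (7), but its other ingredients are known. The induction is a condensed form of the arguments in [1], [5], whose pattern goes back to Al-Baali [8]. Taking limits along bounded directions is classical for gradient-related methods [9, Sec. 1.2]. That control of $\|\mathbf d_k\|$ yields convergence of conjugate gradient methods with a Lipschitz gradient is also well known; see Dai et al. [10]. No result from these works is assumed in our proofs.

Section II recalls the method, and Section III contains the whole proof. Section IV adds a rate and an example, neither of which is needed for the main result. Section V concludes.

## II. The MMSIS Conjugate Gradient Method

The coefficient defined in [1] can be written as

$$\beta_k^{MMSIS}=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}+1\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{\|\mathbf d_{k-1}\|^2}. \tag{10}$$

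Its numerator lies between $0$ and $\|\mathbf g_k\|^2$, so (7) holds. We use nothing else about (10), and so we state the algorithm for all such coefficients.

**Algorithm 1.**

*Step 1. Take $\mathbf x_0\in\mathbb R^n$, fix one of the two line searches, and put $k=0$.*

*Step 2. Stop if $\mathbf g_k=\mathbf 0$.*

*Step 3. Form $\mathbf d_k$ by (3), with $\beta_k$ given by (10) or by any other rule satisfying (7).*

*Step 4. Find $\alpha_k$ by the chosen line search, and form $\mathbf x_{k+1}$ by (2).*

*Step 5. Increase $k$ by one and return to Step 2.*

A run that stops has reached a stationary point, so the convergence statements below concern infinite runs. If Step 2 is replaced by the test $\|\mathbf g_k\|\le\epsilon$ with $\epsilon>0$, then (9) gives finite termination.

## III. Convergence Analysis

Along a descent direction, the exact step is positive and satisfies $\mathbf g_{k+1}^T\mathbf d_k=0$, which is (6) with $\sigma=0$. We therefore put $\sigma=0$ for the exact line search, and the first two statements serve both searches.

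**Theorem 1.** *Let Algorithm 1 use the exact line search ($\sigma=0$) or the strong Wolfe line search with $0<\sigma\le\frac14$. Then, at every iteration,*

$$\left|\mathbf g_k^T\mathbf d_k+\|\mathbf g_k\|^2\right|\le2\sigma\|\mathbf g_k\|^2. \tag{11}$$

*In particular, (8) holds with $c=1-2\sigma\ge\frac12$.*

*Proof:* For $k=0$ the left side of (11) is zero. If (11) holds for $k$, then

$$\tfrac12\|\mathbf g_k\|^2\le-\mathbf g_k^T\mathbf d_k\le\|\mathbf g_k\|\|\mathbf d_k\|. \tag{12}$$

Thus $\mathbf d_k$ is a nonzero descent direction and $\|\mathbf g_k\|\le2\|\mathbf d_k\|$. By (6), $|\mathbf g_{k+1}^T\mathbf d_k|\le\sigma\|\mathbf g_k\|\|\mathbf d_k\|\le2\sigma\|\mathbf d_k\|^2$. Now (3) and (7) give

$$\left|\mathbf g_{k+1}^T\mathbf d_{k+1}+\|\mathbf g_{k+1}\|^2\right|=|\beta_{k+1}|\,|\mathbf g_{k+1}^T\mathbf d_k|\le2\sigma\|\mathbf g_{k+1}\|^2.\qquad\blacksquare$$

For convergence we need only the first of the two assumptions of [1].

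**Assumption 1.** *The set $\Omega=\{\mathbf x: f(\mathbf x)\le f(\mathbf x_0)\}$ is bounded.*

**Lemma 1.** *Under the hypotheses of Theorem 1 and Assumption 1, $(\mathbf x_k,\mathbf d_k)$ converges to some $(\bar{\mathbf x},\bar{\mathbf d})$ along an infinite index set $K$. With $\bar{\mathbf g}=\mathbf g(\bar{\mathbf x})$, every such limit satisfies*

$$\bar{\mathbf g}^T\bar{\mathbf d}\le-\tfrac12\|\bar{\mathbf g}\|^2, \tag{13}$$

*and the whole sequence $f(\mathbf x_k)$ tends to $f(\bar{\mathbf x})$.*

*Proof:* By Theorem 1 and (4) or (5), $f(\mathbf x_k)$ decreases. Hence the iterates stay in the compact set $\Omega$, on which $\|\mathbf g\|\le G$ for some $G>0$. By (3) and (7),

$$\|\mathbf d_k\|\le\|\mathbf g_k\|+\frac{\|\mathbf g_k\|^2}{\|\mathbf d_{k-1}\|}. \tag{14}$$

So $\|\mathbf d_{k-1}\|\ge G$ implies $\|\mathbf d_k\|\le2G$. Of any two consecutive directions, at least one therefore has norm at most $2G$, and the Bolzano–Weierstrass theorem provides $K$. Inequality (13) is the limit of the first inequality in (12). Finally, the monotone sequence $f(\mathbf x_k)$ has the same limit as its subsequence indexed by $K$. ■

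It remains to show that $\bar{\mathbf g}=\mathbf 0$. This gives (9), because $\mathbf g_k\to\bar{\mathbf g}$ along $K$.

### A. Convergence under the Exact Line Search

**Theorem 2.** *If Assumption 1 holds, then Algorithm 1 with the exact line search satisfies (9).*

*Proof:* Passing to the limit along $K$ in (4) gives $f(\bar{\mathbf x})\le f(\bar{\mathbf x}+\alpha\bar{\mathbf d})$ for every $\alpha\ge0$. Hence $\bar{\mathbf g}^T\bar{\mathbf d}\ge0$, and (13) forces $\bar{\mathbf g}=\mathbf 0$. ■

### B. Convergence under the Strong Wolfe Line Search

**Theorem 3.** *If Assumption 1 holds, then Algorithm 1 with the strong Wolfe line search and $0<\sigma\le\frac14$ satisfies (9).*

*Proof:* Suppose $\bar{\mathbf g}\ne\mathbf 0$, so that $\bar{\mathbf g}^T\bar{\mathbf d}<0$ by (13). From (5),

$$\delta\alpha_k|\mathbf g_k^T\mathbf d_k|\le f(\mathbf x_k)-f(\mathbf x_{k+1})\to0.$$

Along $K$ we thus have $\alpha_k\to0$, and so $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k\to\bar{\mathbf x}$. The limit of (6) along $K$ is then $|\bar{\mathbf g}^T\bar{\mathbf d}|\le\sigma|\bar{\mathbf g}^T\bar{\mathbf d}|$, which is impossible since $\sigma<1$. ■

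**Remark 1.** All five theorems of [1] follow, with their constants. Theorem 1 of [1] is the case $\sigma=0$ of (11). Theorems 2 and 5 of [1] are contained in our Theorems 2 and 3. For $0<\sigma<\frac18$, (11) and the Cauchy–Schwarz inequality give

$$\frac{\|\mathbf g_k\|}{\|\mathbf d_k\|}\le\frac1{1-2\sigma}<2,\qquad\left|\frac{\mathbf g_k^T\mathbf d_k}{\|\mathbf g_k\|^2}+1\right|\le2\sigma<\frac{4\sigma}{1-4\sigma}.$$

The first inequality is Theorem 3 of [1]. The second places $\mathbf g_k^T\mathbf d_k/\|\mathbf g_k\|^2$ strictly between $\frac{-1}{1-4\sigma}$ and $\frac{8\sigma-1}{1-4\sigma}$, which is Theorem 4 of [1].

**Remark 2.** Theorem 2 also repairs a step in [1]. The exact line search proof there uses $(\mathbf g_k^T\mathbf d_k)^2/\|\mathbf d_k\|^2\ge\|\mathbf g_k\|^2$, its inequality (23). Under that search the left side equals $\|\mathbf g_k\|^4/(\|\mathbf g_k\|^2+\beta_k^2\|\mathbf d_{k-1}\|^2)$, so the inequality fails whenever $\beta_k\ne0$. This already happens at $k=1$ unless $\mathbf g_1=\mathbf 0$, because $\mathbf g_1^T\mathbf g_0=0$ makes (10) positive.

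## IV. A Rate and an Example

Compactness gives no rate. When the gradient is Lipschitz, a rate follows from the same inequality (14) together with the standard one-step estimate behind the Zoutendijk condition [7], which we derive in the proof.

**Theorem 4.** *Assume the hypotheses of Theorem 1 and Assumption 1, and let $\mathbf g$ be Lipschitz on $\Omega$ with constant $L>0$. Put $\kappa=\delta(1-\sigma)$ for the strong Wolfe line search and $\kappa=\frac14$ for the exact line search. Then, for every $N\ge1$,*

$$\min_{0\le k<N}\|\mathbf g_k\|^2\le\frac{36L\,\big(f(\mathbf x_0)-\min_\Omega f\big)}{\kappa N}. \tag{15}$$

*Proof:* Let $m=\min_{0\le k<N}\|\mathbf g_k\|>0$. For $1\le k<N$, (12) gives $\|\mathbf d_{k-1}\|\ge m/2$, so (14) gives $\|\mathbf d_k\|\le3\|\mathbf g_k\|^2/m$. The last bound also holds for $k=0$. By (12),

$$|\mathbf g_k^T\mathbf d_k|/\|\mathbf d_k\|\ge m/6\qquad(0\le k<N).$$

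If a step $t>0$ satisfies (5) and (6), then $\mathbf x_k+t\mathbf d_k\in\Omega$ and

$$(1-\sigma)|\mathbf g_k^T\mathbf d_k|\le\big(\mathbf g(\mathbf x_k+t\mathbf d_k)-\mathbf g_k\big)^T\mathbf d_k\le Lt\|\mathbf d_k\|^2.$$

By (5), this step lowers $f$ by at least $\delta(1-\sigma)m^2/(36L)$.

For the exact line search, let $t$ be the first point of $(0,\alpha_k)$ at which the slope $\mathbf g(\mathbf x_k+t\mathbf d_k)^T\mathbf d_k$ equals $\frac12\mathbf g_k^T\mathbf d_k$. It exists because the slope vanishes at $\alpha_k$. On $[0,t]$ the slope is at most $\frac12\mathbf g_k^T\mathbf d_k$, so $t$ satisfies the inequalities (5) and (6) with both parameters equal to $\frac12$. The exact step lowers $f$ at least as much as $t$ does.

In both cases $f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\kappa m^2/(36L)$. Summing over $0\le k<N$ gives (15). ■

The next example shows that (7) alone cannot guarantee descent for any $\sigma>\frac14$.

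**Example 1.** Let $\frac14<\sigma<1$ and $0<\delta<\min\{\sigma,\frac{1-\sigma}2\}$. Take $n=1$, $f(x)=x^2/2$, $x_0=1$ and $\beta_k=g_k^2/d_{k-1}^2$. Write $d_k=-c_kx_k$, so that $c_0=1$. As long as $c_k>0$, the step $\alpha_k=(1+\sigma)/c_k$ gives $x_{k+1}=-\sigma x_k$ and satisfies (5) and (6). By (3), $c_{k+1}=1-\sigma/c_k$, and so

$$c_k-c_{k+1}=c_k+\sigma/c_k-1\ge2\sqrt\sigma-1>0.$$

After finitely many steps $c_k\le0$, and $d_k$ is not a descent direction. The example concerns the class (7). It does not determine the largest admissible $\sigma$ for the particular coefficient (10).

## V. Conclusion

The sufficient descent and global convergence of the MMSIS method follow from one induction, the triangle inequality and a convergent subsequence. The proof applies to every coefficient satisfying (7), under the exact line search or the strong Wolfe line search with $\sigma\in(0,\frac14]$. It requires only that $f$ be continuously differentiable with a bounded initial level set.
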